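\documentclass[onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{example}{Example}
\newtheorem{remrk}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eb}{\bar{\varepsilon}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\lind}{\lambda_{\mathrm{ind}}}

\begin{document}

\title{The Low-Rate Limit of Multiple Decoding Attempts for Reed-Solomon Codes on Burst-Error Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen, Pfister, and Narayanan analyzed multiple errors-and-erasures decoding of Reed-Solomon (RS) codes through the rate-distortion exponent of a memoryless source. Channel memory led them to an open problem, the rate-distortion function of a Markov source at large distortion. This paper determines that function near the maximum distortion for the error process of a reversible finite-state channel with positive eigenvalues and a state-dependent error probability whose mean is below $1/2$. Gilbert-Elliott channels with positive memory are included. As $\Delta\to0$, lowering the distortion by $\Delta$ costs
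$\lambda\Delta\,[1+\beta/L+\beta\sqrt{V\ln L}/L^{3/2}+O(L^{-3/2})]$
nats per symbol, where $L=\ln(1/\Delta)$ and $\lambda,\beta,V$ are explicit positive constants. The same expansion, for a tilted channel, gives the least exponential rate of attempts that slightly improves a positive hard-decision error exponent, when the erasure patterns are fixed in advance. Random patterns with independent letters need a strictly larger rate, by a factor that is unbounded over these channels.
\end{abstract}

\section{Introduction}

Running a simple Reed-Solomon (RS) decoder several times is a long-standing way to trade complexity for performance. In generalized minimum distance decoding \cite{Forney} and its descendants, each run erases a different set of positions. The main design question is how to choose these erasure patterns.

Nguyen, Pfister, and Narayanan \cite{NPN09,NPN10,NPN11} treated the error pattern as a source sequence and the erasure patterns as a rate-distortion (RD) codebook. In \cite{NPN10}, they used the rate-distortion exponent (RDE) of \cite{Blahut,Marton} to relate the number of attempts to the error exponent. Their algorithm draws the letters of each pattern independently. The RD method has recently been adapted to Chase decoding on memoryless binary channels \cite{Berman}.

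These analyses assume independent errors. The conclusion of \cite{NPN10} points out that channel memory leads to the RD problem for Markov sources at large distortion, which is open. Gray \cite{Gray} found the RD function of Markov sources below a critical distortion. Above it, the literature offers bounds and finite-block approximations \cite{WZ,Berger,JW,Kris}. An additive approximation says little where the function itself tends to zero, and this is the region that matters when the number of attempts is modest. To our knowledge, even the slope at the maximum distortion has not been found for the asymmetric binary Markov source.

We consider the errors of a reversible finite-state channel with positive eigenvalues, a state-dependent error probability, and a mean error probability below $1/2$. The erasure patterns are fixed in advance. We answer two questions in the limit where the block length grows first and the rate of attempts then tends to zero. (i) How many attempts does any set of patterns need in order to gain a given amount of distortion or error exponent? (ii) How far can the algorithm of \cite{NPN10} be improved on such a channel? For the first, we prove a lower bound and give a construction that agree to three terms. For the second, the improvement in the logarithm of the number of attempts is an explicit factor, which can be arbitrarily large.

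Section \ref{sec:model} describes the decoder and the channel. Section \ref{sec:approach} defines the constants and the proposed algorithm. The results are stated and proved in Section \ref{sec:compute}, evaluated for Markov errors in Section \ref{sec:example}, and discussed in Section \ref{sec:conclusion}.

\section{Multiple Errors-and-Erasures Decoding with Channel Memory}\label{sec:model}

Consider an $(N,K)$ RS code. Put $\sigma_i=+1$ if the hard decision at position $i$ is wrong and $\sigma_i=-1$ otherwise. An erasure pattern is a set $S\subseteq[N]=\{1,\dots,N\}$, and its \emph{gain} is $\sigma(S)=\sum_{i\in S}\sigma_i$. With $e=|S|$ erasures and $v$ unerased errors, an attempt succeeds exactly when $2v+e<N-K+1$. Since $2v+e=N+\sigma([N])-\sigma(S)$, this condition reads
\begin{equation}
\sigma(S)\ge K+\sigma([N]).\label{eq:success}
\end{equation}
The decoder uses a fixed set $\cB$ of patterns. As in the $m$-ary symmetric channel analysis of \cite{NPN10}, it has no reliability information. We write $p_e$ for the probability that (\ref{eq:success}) fails for all $S\in\cB$.

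The channel state is a stationary Markov chain on a finite set, with transition matrix $P$ and stationary law $\pi$. Given the states, errors occur independently, with probability $\varepsilon(z)\in[0,1]$ in state $z$. We call the channel \emph{bursty} if
\begin{itemize}
\item $P$ is irreducible and reversible, and all of its eigenvalues are positive;
\item $\varepsilon$ is not constant, and $\eb=\sum_z\pi(z)\varepsilon(z)<1/2$.
\end{itemize}

\begin{example}
The Gilbert-Elliott channel \cite{Gilbert,Elliott} has two states and switching probabilities $a,b>0$. It meets the first condition when $a+b<1$. Taking $\varepsilon\in\{0,1\}$ gives the binary Markov source. The first condition also holds for irreducible birth-death chains with holding probabilities above $1/2$, and for sampled irreducible reversible continuous-time chains.
\end{example}

The Hamming distance between $S$ and the set of errors is the number of errors minus $\sigma(S)$. Let $R(D)$ be the Hamming RD function of the error process, whose maximum distortion is $\eb$. Thus $R(\eb-\Delta)$ is the infimum of those $R$ for which sets $\cB_N$ of at most $e^{NR}$ patterns can achieve
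\[
\liminf_{N\to\infty}\frac1N\,\EE\max_{S\in\cB_N}\sigma(S)\ge\Delta .
\]
The RD function for the distortion $2v+e$ takes the same value at $2\eb-\Delta$. Logarithms are natural, and rates and exponents are per symbol.

\section{Rate-Distortion Exponent Approach at Low Rates}\label{sec:approach}

All inner products and norms are taken in $L^2(\pi)$, where $P$ is self-adjoint and positive definite. Let $G_t$ be the diagonal matrix with entries $f_t(z)=\varepsilon(z)e^{t}+(1-\varepsilon(z))e^{-t}$, and put
\[
T(t)=P^{1/2}G_tP^{1/2},\qquad \Lambda(t)=\ln\|T(t)\| .
\]
The matrix $T(t)$ is positive definite and similar to $PG_t$. Hence $e^{\Lambda(t)}$ is the simple Perron eigenvalue of $PG_t$, with a positive eigenvector $y_t$. Let $\lambda$ be the positive root of $\Lambda$, and set
\[
\mu=\Lambda'(\lambda),\qquad\nu=\Lambda''(\lambda),\qquad V=\lambda\nu/\mu .
\]
Let $T_0=P$ and $T_1=T(\lambda)$. Their top unit eigenvectors are $v_0=\one$ and a positive multiple $v_1$ of $P^{-1/2}y_\lambda$. For a finite binary word $w$, let $T_w=T_{w_1}T_{w_2}\cdots$, and define
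\[
\omega=\sup_w\,\langle v_0,T_wv_1\rangle,\qquad\beta=-2\ln\omega .
\]
Lemmas \ref{lem:Lambda} and \ref{lem:M} show that $\lambda,\beta,V$ are well defined and positive, and that some word attains $\omega$. With $L=\ln(1/\Delta)$, the function that will describe the trade-off is
\begin{equation}
\Psi(\Delta)=\lambda\Delta\left[1+\frac{\beta}{L}+\frac{\beta\sqrt{V\ln L}}{L^{3/2}}\right].\label{eq:Psi}
\end{equation}

The \emph{$u$-tilted channel} $\PP^{(u)}$ has transition and error probabilities
\[
P^{(u)}(z,z')=e^{-\Lambda(u)}P(z,z')f_u(z')\frac{y_u(z')}{y_u(z)},\qquad
\varepsilon^{(u)}(z)=\frac{\varepsilon(z)e^u}{f_u(z)} .
\]
For error exponents, assume that $K/N\to\kappa\in(0,1)$ and $2\eb<1-\kappa$. There is then a unique $\gamma>0$ with $\Lambda'(\gamma)=-\kappa$. Hard-decision decoding ($S=\emptyset$) has the positive exponent
\[
F_0=-\gamma\kappa-\Lambda(\gamma).
\]
Let $R^\star(F)$ be the infimum of those $R$ for which sets of at most $e^{NR}$ patterns achieve $\liminf_N-\frac1N\ln p_e\ge F$. This is the inverse of the RDE function. We write $\lambda_\gamma$ and $\Psi_\gamma$ for the $\lambda$ and $\Psi$ of the $\gamma$-tilted channel.

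\emph{Proposed algorithm:} Take a word $w$ that attains $\omega$, and let $\tilde w$ be its reversal. A \emph{burst} is the set with indicator word $w1^n\tilde w$, where $n\approx L/(\lambda\mu)$. Divide the block into slots twice as long as this word. To draw a pattern, choose about $N\Delta/(\mu n)$ slots uniformly at random and erase one burst in each. The exact parameters are in the proof of Lemma \ref{lem:ach}. To optimize the exponent, use the constants of the $\gamma$-tilted channel.

\begin{remrk}
The terms of (\ref{eq:Psi}) can be read as follows. Locating a burst of gain $g$ costs about $\lambda g+\beta$ nats, so large gains are the cheapest per unit. Gains much above $L/\lambda$ are too rare to add up to $N\Delta$, which leaves the overhead $\beta/L$. The third term arises because the gain of a burst fluctuates, so its mean must stay below this ceiling.
\end{remrk}

\begin{remrk}
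Several ingredients are classical. The root $\lambda$ governs high-scoring segments of Markov sequences \cite{KD}. Studying the zero-rate slope through rare, efficient reproduction letters follows Verd\'u's treatment of memoryless sources \cite{Verdu}. Lemma \ref{lem:cert} is a feasible point of the usual dual form of the RD function \cite[Sec.~9.4]{Gallager}, and Lemma \ref{lem:clt} is a quasi-powers argument \cite{Hwang}.
\end{remrk}

\section{Computing the RDE Function at Low Rates}\label{sec:compute}

Throughout this section the channel is bursty and $\Delta$ is sufficiently small. The constants $c>0$ and those in $O(\cdot)$ depend only on the channel and $\kappa$. Terms $o(\cdot)$ refer to $N\to\infty$ with $\Delta$ fixed.

\subsection{Transfer matrices}

Conditioning on the states and using $P^{1/2}\one=\one$ gives
\begin{equation}
\EE\,e^{t\sigma(S)}=\langle\one,X_1\cdots X_N\one\rangle,\qquad
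X_i=\begin{cases}T(t)&i\in S,\\ P&i\notin S.\end{cases}\label{eq:transfer}
\end{equation}
In particular, $\EE\,e^{t\sigma([n])}\le e^{n\Lambda(t)}$.

\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ is real-analytic, with $\Lambda(0)=0$, $\Lambda'(0)=2\eb-1$, $|\Lambda'|\le1$ and $\Lambda''>0$. It has one positive root $\lambda$, and $\lambda<\ln\frac{1-\eb}{\eb}$. If $\Lambda'(u)<0$, then the $u$-tilted channel is bursty and has $\Lambda^{(u)}(t)=\Lambda(u+t)-\Lambda(u)$. On possible error patterns, uniformly for bounded $u$,
\begin{equation}
\frac{\PP^{(u)}(\sigma_1,\dots,\sigma_N)}{\PP(\sigma_1,\dots,\sigma_N)}=e^{u\sigma([N])-N\Lambda(u)+O(1)}.\label{eq:lr}
\end{equation}
\end{lemma}

\begin{proof}
Analyticity and the value of $\Lambda'(0)$ follow from perturbation of a simple eigenvalue. The bound $|\Lambda'|\le1$ follows from $f_{t+s}\le e^{|s|}f_t$. Fix $t_0$ and scale $y=y_{t_0}$ so that $\|P^{-1/2}y\|=1$. Then $\Lambda(t)\ge\ln\langle y,G_ty\rangle$, with equality at $t_0$. The right side is $\ln(\alpha e^t+\alpha'e^{-t})$ with $\alpha,\alpha'>0$, so $\Lambda''(t_0)>0$.

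The test vector $\one$ gives $\Lambda(t)\ge\ln(\eb e^t+(1-\eb)e^{-t})$. Equality would make $\one$ an eigenvector of $T(t)$ and hence $f_t$ constant, which is impossible for $t\ne0$. Thus $\Lambda$ is positive at $\ln\frac{1-\eb}{\eb}$, and the claims about $\lambda$ follow.

The matrix $P^{(u)}$ is reversible with respect to $\pi f_uy_u^2$, and $P^{(u)}G^{(u)}_t$ is similar to $e^{-\Lambda(u)}PG_{u+t}$. This gives $\Lambda^{(u)}$ and, at $t=0$, the positivity of the eigenvalues. Also $\varepsilon^{(u)}$ is not constant, and its mean is $(1+\Lambda'(u))/2$. Finally, the factors $y_u$ telescope along each state path, which gives (\ref{eq:lr}).
\end{proof}

Let $\Pi_i$ be the orthogonal projection onto $v_i$. Choose $\vartheta\in(0,1)$ so that $\|T_i^k-\Pi_i\|\le\vartheta^k$ for $i=0,1$ and all $k$. In particular,
\begin{equation}
P^k(z,z')=(1+O(\vartheta^k))\,\pi(z').\label{eq:mix}
\end{equation}
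Write $M(S)=\EE\,e^{\lambda\sigma(S)}$, and let $r(S)$ be the number of runs (maximal intervals) of $S$.

\begin{lemma}\label{lem:M}
The number $\tau=\|T_0T_1\|$ is less than $1$, and the following hold.
\begin{enumerate}
\item[(a)] $M(S)\le\tau^{r(S)}$ for every $S$.
\item[(b)] $0<\omega\le\tau$, and some word $w$ attains $\omega$. For two states, the empty word does.
\item[(c)] If $S$ contains $k$ consecutive positions, then $M(S)\le e^{-\beta}+\vartheta^k$. The burst $U$ with indicator word $w1^n\tilde w$ has $M(U)\ge e^{-\beta}-\vartheta^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $T_i$ has norm $1$ and strictly shrinks every vector that is not a multiple of $v_i$. The vectors $v_0$ and $v_1$ are not parallel, since $f_\lambda$ is not constant. Hence $\tau<1$.

(a) Prefix a $0$ to the indicator word of $S$. This does not change (\ref{eq:transfer}), and the new word contains $r(S)$ disjoint factors $01$.

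(b) Every $\langle v_i,T_wv_j\rangle$ is positive, because $P^{1/2}v_0$ and $P^{1/2}v_1$ are positive vectors. Replacing $w$ by $0w1$ does not change $\langle v_0,T_wv_1\rangle$, so $\omega\le\tau$.

Leading zeros and trailing ones may be deleted, so consider nonempty words that begin with $1$ and end with $0$. Such a word with $j$ runs of ones has value at most $\tau^j$. If it has the form $w'1^kw''$, its value is at most
\[
\langle v_0,T_{w'}v_1\rangle\langle v_1,T_{w''}v_1\rangle+\vartheta^k\le\omega\tau+\vartheta^k,
\]
because $w''1$ contains $01$. The same bound holds for $w'0^kw''$, because $0w'$ contains $01$. So only finitely many of these words have value above $\omega(1+\tau)/2$, and the supremum is attained.

With two states, $T_i$ is a convex combination of the identity and $\Pi_i$. Expanding $T_w$ writes $\langle v_0,T_wv_1\rangle$ as a convex combination of numbers $\langle v_0,v_1\rangle^j$ with $j\ge1$. Hence $\omega=\langle v_0,v_1\rangle$.

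(c) For the indicator word $w'1^kw''$, the value $M(S)$ is within $\vartheta^k$ of $\langle v_0,T_{w'}v_1\rangle\langle v_0,T_{\tilde w''}v_1\rangle$. This product is at most $\omega^2$, with equality for the burst.
\end{proof}

Let $\PP_S$ be the law with density $e^{\lambda\sigma(S)}/M(S)$ with respect to $\PP$, and let $\bar\Phi$ be the standard normal tail.

\begin{lemma}\label{lem:clt}
Fix $r_0$. Uniformly over sets $S$ with $r(S)\le r_0$ and $|S|=n\ge1$, over real $t$ in a fixed neighborhood of $0$, and over real $s$,
\begin{align}
\ln\EE_S\,e^{t\sigma(S)}&=n\Lambda(\lambda+t)+O(|t|),\label{eq:mgf}\\
\PP_S\big(\sigma(S)>\mu n+s\sqrt{\nu n}\big)&=\bar\Phi(s)+O(n^{-1/2}).\label{eq:be}
\end{align}
\end{lemma}

\begin{proof}
For complex $t$ in a small disc, the leading eigenvalue of $T(\lambda+t)$ stays simple and separated in modulus from the others. Hence the powers of $e^{-\Lambda(\lambda+t)}T(\lambda+t)$ are uniformly bounded. By (\ref{eq:transfer}), the analytic functions
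\[
H_S(t)=e^{-n\Lambda(\lambda+t)}\,\EE\,e^{(\lambda+t)\sigma(S)}
\]
are uniformly bounded on this disc. Also $(PG_\lambda)^j\one\ge(\min y_\lambda/\max y_\lambda)\one$ for every $j$, and $P\one=\one$. Therefore $H_S(0)=M(S)\ge(\min y_\lambda/\max y_\lambda)^{r_0}$. Cauchy's estimate now gives $H_S(t)/H_S(0)=1+O(|t|)$ on a smaller disc, which proves (\ref{eq:mgf}).

Let $\phi$ be the characteristic function of $(\sigma(S)-\mu n)/\sqrt{\nu n}$ under $\PP_S$. Taking $t=\mathrm{i}\xi/\sqrt{\nu n}$ gives, for $|\xi|\le c\sqrt n$,
\[
|\phi(\xi)-e^{-\xi^2/2}|=O\big(n^{-1/2}(|\xi|+|\xi|^3)e^{-\xi^2/4}\big).
\]
Esseen's inequality \cite[Ch.~V]{Petrov} bounds the error in (\ref{eq:be}) by a constant times
$A^{-1}+\int_{-A}^{A}|\phi(\xi)-e^{-\xi^2/2}|\,|\xi|^{-1}d\xi$ for any $A>0$. Take $A=c\sqrt n$.
\end{proof}

\subsection{A lower bound for arbitrary patterns}

For a large real number $g$, define
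\[
h=g-(\sqrt{\ln g}-2)\sqrt{\nu g/\mu}+\sqrt g,\qquad\eta=\beta/h,\qquad
Y=\sum_{I}|I|\,1\{\sigma(I)>g\},
\]
where $I$ ranges over the intervals of $[N]$. The variable $Y$ does not depend on any erasure pattern.

\begin{lemma}\label{lem:cert}
If $g$ is sufficiently large, then for every $N$ and every $S\subseteq[N]$,
\[
\EE\exp\big((\lambda+\eta)\sigma(S)-\eta Y\big)\le1 .
\]
\end{lemma}

\begin{proof}
Let $k=\lceil\ln^2g\rceil$. Cut $S$ into \emph{clusters} at every gap of at least $k$ unerased positions. For a cluster $A$, put
\[
\psi_A=\sigma(A)\,1\{\sigma(A)\le g+k\,r(A)\}.
\]
The smallest interval $I$ containing $A$ has $|I\setminus A|\le k\,r(A)$. Hence $0\le\sigma(A)-\psi_A\le|I|\,1\{\sigma(I)>g\}$, and so $\sum_A\psi_A\ge\sigma(S)-Y$. By (\ref{eq:mix}), the expectation in the lemma is therefore at most
\[
\prod_A\big(1+O(\vartheta^k)\big)\,m_A,\qquad m_A=\EE\,e^{\lambda\sigma(A)+\eta\psi_A}.
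\]
Since $\vartheta^k=O(1/g)$, it suffices to prove $m_A\le1-cg^{-1/2}$ for every cluster.

Fix an integer $r_0$ with $\tau^{r_0/2}e^{2\beta}\le1/2$. Write $r=r(A)$ and $n=|A|$, and let $n_0=(h-\sqrt g)/\mu$. There are four cases.

$\bullet$ Case 1: $r\ge r_0$. For large $g$ we have $\eta g\le2\beta$ and $e^{\eta k}\le\tau^{-1/2}$. Lemma \ref{lem:M}(a) gives $m_A\le\tau^re^{\eta(g+kr)}\le1/2$.

$\bullet$ Case 2: $r<r_0$ and $n<r_0k$. Here $m_A\le\tau e^{\eta r_0k}\le(1+\tau)/2$.

In the two remaining cases, $A$ has a run of length at least $k$. Lemma \ref{lem:M}(c) gives $m_A\le(e^{-\beta}+\vartheta^k)\,\EE_Ae^{\eta\psi_A}$. It is thus enough to show that $\EE_Ae^{\eta\psi_A}\le e^\beta(1-cg^{-1/2})$.

$\bullet$ Case 3: $r<r_0$ and $r_0k\le n\le n_0$. Since $\psi_A\le\sigma(A)$, equation (\ref{eq:mgf}) gives
\[
\ln\EE_Ae^{\eta\psi_A}\le\eta\mu n+O(1/g)\le\beta-\eta\sqrt g+O(1/g).
\]
As $\eta\ge\beta/g$, this is the required bound.

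$\bullet$ Case 4: $r<r_0$ and $n>n_0$. Put $g'=g+kr_0$ and $\alpha=\PP_A(\sigma(A)>g')$. The quantity $(g'-\mu n)/\sqrt{\nu n}$ decreases in $n$. At $n_0$ it equals $\sqrt{\ln g}-2+O(g^{-1/2}\ln^2g)$. We use (\ref{eq:be}) and the bound $\bar\Phi(s)\ge e^{-s^2/2}/(3s)$, valid for large $s$, to get
\[
\alpha\ge\bar\Phi(\sqrt{\ln g}-1)-O(g^{-1/2})\ge g^{-1/2}\ln g .
\]
Now $\psi_A\le g'$ always, and $\psi_A=0$ when $\sigma(A)>g'$. Also $\beta\le\eta g'\le\beta+O(\sqrt{(\ln g)/g})$. Therefore
\[
\EE_Ae^{\eta\psi_A}\le e^{\eta g'}-\alpha(e^{\eta g'}-1)
\le e^\beta+O\big(g^{-1/2}\sqrt{\ln g}\big)-(e^\beta-1)g^{-1/2}\ln g .
\]
The last term dominates the error term, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $0\le u=O(\Delta)$. If $|\cB_N|\le e^{NR}$ and
$\liminf_N\frac1N\EE^{(u)}\max_{S\in\cB_N}\sigma(S)\ge\Delta(1-L^{-2})$,
then $R\ge\Psi(\Delta)-O(\Delta L^{-3/2})$.
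\end{lemma}

\begin{proof}
Take $g=(L+3\ln L)/\lambda$. Then $\lambda h=L-\sqrt{VL\ln L}+O(\sqrt L)$, and hence
\begin{equation}
(\lambda+\eta)\Delta=\Psi(\Delta)+O(\Delta L^{-3/2}).\label{eq:etaPsi}
\end{equation}
Sum Lemma \ref{lem:cert} over $S\in\cB_N$, change the measure, and apply Jensen's inequality. This gives
\[
(\lambda+\eta)\,\EE^{(u)}\max_{S\in\cB_N}\sigma(S)\le NR+\eta\,\EE^{(u)}Y+D_{KL}(\PP^{(u)}\|\PP).
\]
By (\ref{eq:lr}), the divergence is $N(u\Lambda'(u)-\Lambda(u))+O(1)=O(N\Delta^2+1)$.

To bound $Y$, put $t=\lambda-1/g-u$. Since $u\le g^{-2}$, we have
\[
\Lambda^{(u)}(t)=\Lambda(\lambda-1/g)-\Lambda(u)\le-\mu/(2g).
\]
The Chernoff bound gives $\PP^{(u)}(\sigma([n])>g)\le e^{2-\lambda g-n\mu/(2g)}$. There are at most $N$ intervals of each length, so
\[
\eta\,\EE^{(u)}Y=O(Nge^{-\lambda g})=O(N\Delta L^{-2}).
\]
Divide by $N$, let $N\to\infty$, and use (\ref{eq:etaPsi}).
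\end{proof}

\subsection{Analysis of the proposed algorithm}

\begin{lemma}\label{lem:ach}
There is an $R=\Psi(\Delta)+O(\Delta L^{-3/2})$ such that, for all large $N$, some set $\cB$ of at most $e^{NR}$ patterns contains $\emptyset$ and satisfies
\[
\PP\Big(\max_{S\in\cB}\sigma(S)<N\Delta\Big)\le e^{-cN\Delta L^5}.
\]
\end{lemma}

\begin{proof}
\emph{One burst.} Let $n$ be the largest integer with $\lambda(\mu n+\sqrt{\nu n\ln n})\le L-10\ln L$. Then
\begin{equation}
\lambda\mu n=L-\sqrt{VL\ln L}+O(\sqrt L).\label{eq:n}
\end{equation}
Let $U$ be the burst $w1^n\tilde w$. It has $n+O(1)$ elements and $O(1)$ runs. Let $q$ and $q_1$ be the laws of $\sigma(U)$ under $\PP$ and $\PP_U$, so that $q_1(v)=q(v)e^{\lambda v}/M(U)$. Define
\[
W=\{v\in\mathbb Z:\ |v-\mu n|\le\sqrt{\nu n\ln n},\ q_1(v)\ge n^{-2}\}.
\]
By (\ref{eq:be}), $q_1(W)=1-O(n^{-1/2})$. Let $\tilde q$ be $q_1$ conditioned on $W$, and let $m$ be its mean. Integrating (\ref{eq:be}) over the window gives $m=\mu n+O(\sqrt n)$. Lemma \ref{lem:M}(c) and the choice of $n$ give
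\begin{equation}
D_{KL}(\tilde q\|q)=\lambda m+\beta+O(L^{-1/2}),\qquad q(v)\ge c\Delta L^8\quad(v\in W).\label{eq:q}
\end{equation}

\emph{Good error patterns.} Let $\ell=n+2|w|$, and form $N'=\lfloor N/(2\ell)\rfloor$ consecutive slots of length $2\ell$. Place a copy of $U$ in the second half of each slot. Let $N_v$ be the number of copies with gain $v$. Call an error pattern \emph{good} if $N_v\ge(1-1/L)N'q(v)$ for all $v\in W$.

By (\ref{eq:mix}), given all earlier slots, a copy has gain $v$ with probability at least $(1-\frac1{2L})q(v)$. Thus $N_v$ stochastically dominates a binomial variable with $N'$ trials and this success probability. By the Chernoff bound and (\ref{eq:q}), for large $N$,
\[
\PP(\text{not good})\le\sum_{v\in W}e^{-N'q(v)/(8L^2)}\le e^{-cN\Delta L^5}.
\]

\emph{Covering.} Put $J_0=N\Delta/m$, $J_v=\lceil J_0\tilde q(v)\rceil$ and $J=\sum_{v\in W}J_v$. A random pattern erases the copies of $U$ in a uniformly chosen set of $J$ slots. If exactly $J_v$ of these copies have gain $v$ for each $v\in W$, the total gain is at least $J_0m=N\Delta$.

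Since $J_0/N'=O(\Delta)$, the second part of (\ref{eq:q}) gives $J_v\le N'q(v)/L$ for large $N$. For a good error pattern, the event just described therefore has probability
\[
\frac{\prod_v\binom{N_v}{J_v}}{\binom{N'}{J}}
\ge\frac{J!}{\prod_vJ_v!}\prod_v\big((1-2/L)q(v)\big)^{J_v}
\ge e^{-J_0(D_{KL}(\tilde q\|q)+3/L)-o(N)}.
\]
Set $R=(\Delta/m)(D_{KL}(\tilde q\|q)+4/L)$. By (\ref{eq:n}) and (\ref{eq:q}), $R=\Psi(\Delta)+O(\Delta L^{-3/2})$.

Draw $\lfloor e^{NR}\rfloor-1$ patterns independently and add $\emptyset$. For large $N$, a given good error pattern is missed by all of them with probability at most $e^{-N}$. There are at most $2^N$ error patterns. So, with probability tending to one, every good one has a gain of at least $N\Delta$ for some $S\in\cB$.
\end{proof}

\subsection{The optimal trade-off}

The preceding lemmas lead to three theorems.

\begin{thm}\label{thm:rd}
The Hamming RD function of the error process of a bursty channel satisfies, as $\Delta\to0$,
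\[
R(\eb-\Delta)=\lambda\Delta\left[1+\frac{\beta}{L}+\frac{\beta\sqrt{V\ln L}}{L^{3/2}}+O(L^{-3/2})\right],\qquad L=\ln\frac1\Delta .
\]
\end{thm}

\begin{proof}
Lemma \ref{lem:conv} with $u=0$ gives the lower bound. The sets in Lemma \ref{lem:ach} have expected maximum gain at least $N\Delta(1-o(1))$, which gives the upper bound.
\end{proof}

Since $\beta>0$, the RD function is not of the form $\lambda\Delta+O(\Delta^{1+\alpha})$ for any $\alpha>0$. In contrast, for a memoryless source with $0<\eb<1/2$, it is analytic at this endpoint.

\begin{thm}\label{thm:rde}
Consider a bursty channel, and RS codes with $K/N\to\kappa\in(0,1)$, where $2\eb<1-\kappa$. As $\Delta\to0$, the least rate of attempts that achieves the exponent $F_0+\gamma\Delta$ is
\[
R^\star(F_0+\gamma\Delta)=\Psi_\gamma(\Delta)+O(\Delta L^{-3/2}).
\]
In particular, the optimal exponent leaves $F_0$ with slope $\gamma/\lambda_\gamma$.
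\end{thm}

\begin{proof}
\emph{Upper bound.} Apply Lemma \ref{lem:ach} to the $\gamma$-tilted channel. Because $\emptyset\in\cB$, failure implies $\sigma([N])>-K$. By (\ref{eq:success}), it also implies that $\max_{S\in\cB}\sigma(S)<N\Delta$ or $\sigma([N])>N\Delta-K$. Hence (\ref{eq:lr}) gives
\[
p_e\le e^{N\Lambda(\gamma)+\gamma K+O(1)}\big(e^{-cN\Delta L^5}+e^{-\gamma N\Delta}\big)=e^{-N(F_0+\gamma\Delta)+o(N)}.
\]

\emph{Lower bound.} Put $\Delta'=\Delta(1-L^{-2})$. Choose $u=O(\Delta)$ with $\Lambda'(\gamma+u)=\Delta'-\kappa$, and let $\PP'$ be the $u$-tilt of $\PP^{(\gamma)}$. Under $\PP'$, the right side of (\ref{eq:success}), divided by $N$, tends to $\Delta'$ in probability. Applying (\ref{eq:lr}) twice shows that any events whose $\PP'$-probability stays bounded away from zero have $\PP$-probability at least $e^{-NF'-o(N)}$, where
\begin{equation}
F'=(\gamma+u)(\Delta'-\kappa)-\Lambda(\gamma+u)=F_0+\gamma\Delta'+O(\Delta^2)<F_0+\gamma\Delta .\label{eq:Fprime}
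\end{equation}
This also holds along subsequences. So, if the sets $\cB_N$ achieve the exponent $F_0+\gamma\Delta$, their failure probability under $\PP'$ tends to zero. Since $|\sigma(S)|\le N$, it follows that $\EE'\max_{S\in\cB_N}\sigma(S)\ge N\Delta'-o(N)$. Lemma \ref{lem:conv}, applied to the $\gamma$-tilted channel, completes the proof.
\end{proof}

The last theorem concerns patterns with independent letters, as used in \cite{NPN10}. Put $\lind=\ln\frac{1+\kappa}{1-\kappa}$. The $\gamma$-tilted channel has error probability $(1-\kappa)/2$, so Lemma \ref{lem:Lambda} gives $\lambda_\gamma<\lind$.

\begin{thm}\label{thm:ind}
Keep the assumptions of Theorem \ref{thm:rde}, and let $\Delta$ be sufficiently small. Draw at most $e^{NR}$ patterns, each of which erases the positions $i$ independently with probabilities $q_i$. The $q_i$ are arbitrary and may depend on $N$. If
\[
R\le(1-2L^{-2})\,\lind\Delta,
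\]
then, with probability tending to one, the resulting set has $p_e\ge e^{-NF'-o(N)}$, where $F'<F_0+\gamma\Delta$ is given by (\ref{eq:Fprime}).
\end{thm}

\begin{proof}
Use $\PP'$ and $\Delta'$ from the previous proof. The error probability under $\PP'$ is $\varepsilon'=(1-\kappa+\Delta')/2$. Put $t=\ln\frac{1-\varepsilon'}{\varepsilon'}=\lind-O(\Delta)$. Then $\EE'e^{t\sigma_i}=1$ and $R<t\Delta'$. Fix $\Delta''$ with $R/t<\Delta''<\Delta'$, and let
\[
\Xi=\sum_{i=1}^N\ln(1-q_i+q_ie^{t\sigma_i}).
\]
Jensen's inequality gives $\EE'\Xi\le0$. The summands are bounded and their covariances decay exponentially by (\ref{eq:mix}) for $\PP'$. Hence $\Xi\le N^{2/3}$ with $\PP'$-probability tending to one.

For such an error pattern, the probability that some drawn pattern has gain at least $N\Delta''$ is at most $\exp(NR-tN\Delta''+N^{2/3})$, which tends to zero. Success requires a gain of $N\Delta'-o(N)$. Thus all but a vanishing fraction of the drawn sets fail with $\PP'$-probability at least $1/2$. The change of measure leading to (\ref{eq:Fprime}) gives the claim.
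\end{proof}

\section{Numerical Example}\label{sec:example}

Let the errors form a binary Markov chain. An error follows a correct symbol with probability $a$, and a correct symbol follows an error with probability $b$, where $0<a<b$ and $a+b<1$. Put
\[
\theta=1-2\eb=\frac{b-a}{a+b},\qquad\chi=\frac{ab}{(1-a)(1-b)}<1 .
\]
The matrix $PG_t$ has trace $(1-a)e^{-t}+(1-b)e^t$ and determinant $1-a-b$. Hence $\lambda=\ln\frac{1-a}{1-b}$ and $\Lambda(t)=\Lambda(\lambda-t)$. It follows that $\mu=\theta$ and $\nu=\Lambda''(0)=(1-\theta^2)\frac{2-a-b}{a+b}$. By Lemma \ref{lem:M}(b), the optimal bursts are plain intervals, and $\omega$ is determined by $M(\{1\})=\omega^2+(1-\omega^2)(1-a-b)$. Simplifying gives
\begin{equation}
\sinh\frac\lambda2=\theta\sqrt{\frac{\chi}{1-\theta^2}},\qquad
\beta=-\ln\big(1-\theta^2(1-\chi)\big),\qquad
V=\lambda(1-\theta^2)\coth\frac\lambda2 .\label{eq:closed}
\end{equation}
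Tilting by $\gamma$ preserves the cross ratio $\chi$ and replaces $\theta$ by $\kappa$. So (\ref{eq:closed}) with $\theta=\kappa$ gives the constants in Theorem \ref{thm:rde}. In particular,
\begin{equation}
\sinh(\lambda_\gamma/2)=\sqrt\chi\,\sinh(\lind/2).\label{eq:ratio}
\end{equation}

Take the code rate $\kappa=239/255$ used in \cite{NPN10}, with $a=10^{-3}$ and $b=0.2$. Error bursts then have mean length $5$. The formulas give $\lind\approx3.43$ and $\lambda_\gamma\approx0.0850$, and the tilted channel has $\beta\approx2.11$ and $V\approx0.243$. In the limit of Theorems \ref{thm:rde} and \ref{thm:ind}, independent letters need at least $40$ times the optimal rate of attempts. This is an asymptotic comparison at that code rate and not a prediction for $N=255$.

Finally, fix $\kappa$ and $\eb<(1-\kappa)/2$, and let the mean burst length $1/b$ grow. Then $\chi\to0$, so (\ref{eq:ratio}) gives $\lind/\lambda_\gamma\to\infty$.

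\section{Conclusion}\label{sec:conclusion}

For the error process of a bursty channel, we found three terms of the RD function at its maximum distortion and of the inverse RDE function at zero rate. The lower bounds hold for every fixed set of erasure patterns, and randomly placed bursts of length proportional to $\ln(1/\Delta)$ meet them. In this regime, the rate of attempts needed with independent letters can be divided by $\lind/\lambda_\gamma$, a factor that is unbounded over bursty channels.

The results do not give the RD function away from the endpoint, and they do not use soft information. Reversibility and the positive spectrum are what make $T_0$ and $T_1$ positive definite contractions. The error processes of general intersymbol interference channels need not have these properties, and that case remains open.

\begin{thebibliography}{99}
\bibitem{Forney} G. D. Forney, Jr., ``Generalized minimum distance decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, 1966.
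\bibitem{NPN09} P. S. Nguyen, H. D. Pfister, and K. R. Narayanan, ``A rate-distortion perspective on multiple decoding attempts for Reed-Solomon codes,'' arXiv:0908.2828, 2009.
\bibitem{NPN10} P. S. Nguyen, H. D. Pfister, and K. R. Narayanan, ``A rate-distortion exponent approach to multiple decoding attempts for Reed-Solomon codes,'' arXiv:1002.0043, 2010.
\bibitem{NPN11} P. S. Nguyen, H. D. Pfister, and K. R. Narayanan, ``On multiple decoding attempts for Reed-Solomon codes: A rate-distortion approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 2, pp. 668--691, 2011.
\bibitem{Blahut} R. E. Blahut, ``Hypothesis testing and information theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, 1974.
\bibitem{Marton} K. Marton, ``Error exponent for source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, 1974.
\bibitem{Berman} A. Berman, A. Doubchak, U. Erez, T. Philosof, and I. Shapir, ``Stochastic Chase decoding for BMS channels via rate distortion theory,'' arXiv:2605.20129, 2026.
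\bibitem{Gray} R. M. Gray, ``Rate distortion functions for finite-state finite-alphabet Markov sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 17, 1971.
\bibitem{WZ} A. D. Wyner and J. Ziv, ``Bounds on the rate-distortion function for stationary sources with memory,'' \emph{IEEE Trans. Inf. Theory}, vol. 17, 1971.
\bibitem{Berger} T. Berger, ``Explicit bounds to $R(D)$ for a binary symmetric Markov source,'' \emph{IEEE Trans. Inf. Theory}, vol. 23, 1977.
\bibitem{JW} S. Jalali and T. Weissman, ``New bounds on the rate-distortion function of a binary Markov source,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2007.
\bibitem{Kris} B. Krishnamachari, ``A block hierarchy for rate-distortion and dispersion of binary Markov sources,'' arXiv:2603.07435, 2026.
\bibitem{Gilbert} E. N. Gilbert, ``Capacity of a burst-noise channel,'' \emph{Bell Syst. Tech. J.}, vol. 39, 1960.
\bibitem{Elliott} E. O. Elliott, ``Estimates of error rates for codes on burst-noise channels,'' \emph{Bell Syst. Tech. J.}, vol. 42, 1963.
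\bibitem{KD} S. Karlin and A. Dembo, ``Limit distributions of maximal segmental score among Markov-dependent partial sums,'' \emph{Adv. Appl. Probab.}, vol. 24, 1992.
\bibitem{Verdu} S. Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, 1990.
\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Hwang} H.-K. Hwang, ``On convergence rates in the central limit theorems for combinatorial structures,'' \emph{European J. Combin.}, vol. 19, 1998.
\bibitem{Petrov} V. V. Petrov, \emph{Sums of Independent Random Variables}. Springer, 1975.
\end{thebibliography}

\end{document}
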